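# Optimal Pruning for Cooperative Partially Observable Stochastic Games, and Its Worst-Case Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what pruning can achieve in dynamic programming for partially observable stochastic games with common payoffs (DEC-POMDPs). We consider representations that tabulate a value for each state and strategy profile, and that must stay accurate whatever private information the agents bring from earlier stages. We give a pruning rule that produces the unique smallest exact representation. For discounted problems, it yields value iteration with a computable Bellman residual.

Our main result is that, in the worst case, even the best lossy representation is essentially no better than cutting off the horizon. For every $k\ge2$, one fixed two-agent model with $k$ observations per agent needs $\exp(\Theta(k^t))$ strategies at undiscounted horizon $t$, for any fixed accuracy. With discount $\gamma<1$, it needs $\exp(\Theta(\varepsilon^{-\log k/\log(1/\gamma)}))$ strategies for accuracy $\varepsilon$. For a fixed single-agent model, both quantities are polynomial. We also prove that deciding whether a finite controller is optimal for all initial information is NEXP-complete. Hence no exact backup runs in time polynomial in its input and its smallest possible output. None of the results rests on a complexity assumption.

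## 1. Introduction

Dynamic programming (DP) for partially observable Markov decision processes (POMDPs) rests on a few structural facts [7, 14]. A value function has a unique smallest representation by vectors. The Bellman residual is computable, and a policy can be recovered from the vectors by lookahead. Vectors can be pruned during a backup, so most are never generated. For a fixed model, polynomially many vectors approximate the value function.

Hansen, Bernstein and Zilberstein [12] extended DP to partially observable stochastic games. They represent the remaining stages by a *normal-form game with hidden state*, which they shrink by iterated elimination of dominated strategies. Their algorithm is optimal for common payoffs, but the strategy sets grow very quickly. They asked how much of the single-agent theory carries over. Can agents act from value vectors alone? Is value iteration possible? Can pruning be incremental? Can approximate pruning or stochastic policies contain the growth?

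In this paper we answer these questions for common payoffs. Pruning in [12] does not look at earlier stages, so it preserves the optimal value for every joint distribution of the state and the agents' private information. We take this guarantee as the specification and ask for the best that any method meeting it can do.

The first two questions have positive answers. Any two games can be compared by one finite linear program (Theorem 1). Pruning with this test gives the unique smallest exact representation (Theorem 2). The same program computes a Bellman residual and turns a table of values into a controller (Theorem 3).

The last two have negative answers in the worst case. The crudest way to save space is to ignore all stages from $\ell$ on. With $k$ observations per agent and rewards in $[0,1]$, this leaves $\exp(O(k^\ell))$ strategies and loses at most one unit per ignored stage. Our main result, Theorem 4, gives a fixed two-agent model and a constant $c>0$ for which every representation with at most $\exp(ck^\ell)$ strategies incurs 99% of that loss. The state set is fixed, and actions do not even affect the dynamics. A doubly exponential bound on sets of policy trees remains, at a smaller constant loss, when the agents have only singly exponentially many possible pasts (Theorem 5). Finally, no exact backup runs in time polynomial in its input and its minimal output (Theorem 6 and Corollary 2).

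### 1.1. Related work

Finite-horizon DEC-POMDPs are NEXP-complete [5]. That result lets the model grow and concerns running time. It does not bound the size of an approximate value function for a fixed model.

Bernstein et al. [4] developed policy iteration using *value-preserving transformations*, which are sufficient conditions for replacing one controller by another. Their stopping rule uses the discount factor and the iteration count in place of a residual. Approximate dominance pruning is studied in [1], and incremental generation of trees using state reachability in [2].

Other methods work forward from a known initial distribution and attend only to the information that can arise from it [9, 19]. Our lower bounds do not apply to these methods. They show that some restriction of this kind is needed to keep explicit strategy sets small.

Theorems 1 and 2 adapt the fractional homomorphisms and cores of valued constraint satisfaction [6, 20]. A similar minimax argument compares information structures in common-interest games [16]. Our contribution there is the connection to the DP operator. Theorem 4 uses the long-code test of Khot, Kindler, Mossel and O'Donnell [15] and its analysis through [17]. The new steps are to run that test inside one fixed finite model and to turn its soundness into a bound on the number of policies. Theorem 6 is similar in spirit to the hardness of the product homomorphism problem [8].

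## 2. Background

### 2.1. DEC-POMDPs

A DEC-POMDP has agents $1,\dots,n$, a finite state set $S$, and finite action and observation sets $A_i$ and $O_i$. It has transition probabilities $P(s',o\mid s,a)$ and a common reward $R(s,a)$. Stages are numbered from $0$, and stage $r$ has weight $\gamma^r$, where $0<\gamma\le1$. An infinite horizon requires $\gamma<1$. In algorithmic statements, all data are rational.

A *policy tree* of depth $t$ assigns an action to each observation history of length less than $t$.

### 2.2. Games with hidden state and the backup

A *game* $G$ consists of finite nonempty strategy sets $D_i$ and a common payoff table $V_G:S\times D\to\mathbb R$, where $D=\prod_iD_i$. Its *size* is $\max_i|D_i|$. Strategies need not be policy trees. For example, the nodes of stochastic finite-state controllers, with their values, form a game.

The *exhaustive backup* $BG$ of [12] gives agent $i$ the strategies $(a_i,f_i)$, where $a_i\in A_i$ and $f_i:O_i\to D_i$. Its payoffs are
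$$V_{BG}(s,(a,f))=R(s,a)+\gamma\sum_{s',o}P(s',o\mid s,a)\,V_G(s',f(o)).$$
Tuples of maps are always applied agent by agent. Let $G^0$ have one strategy per agent and payoff zero. The strategies of $G^t=B^tG^0$ are the policy trees of depth $t$.

### 2.3. Information structures

An *information structure* is a distribution $\pi$ on $S\times\Theta_1\times\dots\times\Theta_n$, where the $\Theta_i$ are arbitrary finite sets of *types*. A *profile* is a tuple of maps $\sigma_i:\Theta_i\to D_i$. The *value function* of $G$ is
$$W_G(\pi)=\max_\sigma\ \mathbb E_{(s,\theta)\sim\pi}\,V_G(s,\sigma(\theta)).$$
Any play of earlier stages induces an information structure whose types are private histories. With one agent, $W_G(\pi)$ is the usual POMDP value averaged over posteriors.

Write $W^t=W_{G^t}$. For $\gamma<1$, let $W^\infty$ be the uniform limit of $W^t$. Define
$$\operatorname{loss}(G,H)=\sup_\pi\,\bigl(W_G(\pi)-W_H(\pi)\bigr).$$
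This quantity may be negative, and it obeys the triangle inequality. Two games are *equivalent* if their value functions are equal.

Suppose a mixture of an agent's other strategies is at most $\varepsilon$ worse than $d_i$, for every state and every choice of the other agents. Then deleting $d_i$ has loss at most $\varepsilon$. Thus exact and approximate dominance pruning both fall within our framework.

## 3. The optimal dynamic programming operator

### 3.1. Comparing two games

The definition of loss allows arbitrarily many types. It can nevertheless be computed. A *translation* from $G$ to $H$ is a tuple $h$ of maps, one per agent, from that agent's strategies in $G$ to its strategies in $H$.

**Theorem 1.** *With $\omega$ ranging over distributions on translations from $G$ to $H$,*
$$\operatorname{loss}(G,H)=\min_\omega\ \max_{s\in S,\,d\in D}\ \Bigl(V_G(s,d)-\mathbb E_{h\sim\omega}V_H(s,h(d))\Bigr).\tag{1}$$

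*Proof.* Let $m$ be the right side, attained by $\omega$. If $\sigma$ is optimal in $G$ at $\pi$, the profiles $h\circ\sigma$ earn at least $W_G(\pi)-m$ on average. So $\operatorname{loss}(G,H)\le m$.

By the minimax theorem, some distribution $\mu$ on $S\times D$ satisfies
$$m=\mathbb E_\mu V_G(s,d)-\max_h\mathbb E_\mu V_H(s,h(d)).$$
Regard $\mu$ as an information structure with $\Theta_i=D_i$. The first term is at most $W_G(\mu)$ and the second equals $W_H(\mu)$. So $m\le\operatorname{loss}(G,H)$. □

Program (1) has exponentially many variables. By Carathéodory's theorem, $|S||D|+1$ translations suffice in a solution. Deciding whether $\operatorname{loss}(G,H)\le0$ is therefore in NP.

**Lemma 1.** $\operatorname{loss}(BG,BH)\le\gamma\operatorname{loss}(G,H)$.

*Proof.* Draw $h$ from an optimal $\omega$ in (1), and send $(a_i,f_i)$ to $(a_i,h_i\circ f_i)$. The immediate reward is unchanged. Each continuation payoff falls by at most $\operatorname{loss}(G,H)$ in expectation. □

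### 3.2. The smallest exact representation

Call a game a *core* if no strategy can be deleted without changing its value function.

**Theorem 2.** *Let $G$ be a core and let $H$ be any equivalent game. Then some injective translation $h$ satisfies $V_H(s,h(d))=V_G(s,d)$ for all $s$ and $d$. In particular, $G$ has no more strategies than $H$ for any agent, and equivalent cores are isomorphic.*

*Proof.* Theorem 1 gives independent random translations $h$ from $G$ to $H$ and $h'$ from $H$ to $G$ such that, entrywise,
$$V_G\le\mathbb E_h\,V_H\circ h,\qquad V_H\le\mathbb E_{h'}\,V_G\circ h'.\tag{2}$$
We consider only realizations of positive probability. Put $g=h'\circ h$, so that $V_G\le\mathbb E\,V_G\circ g$.

Take a strategy $d_i$ of an agent who has at least two. Since $G$ is a core, there is a $\pi$ at which every optimal profile uses $d_i$. If $\sigma$ is optimal there, the profiles $g\circ\sigma$ are optimal on average, so each is optimal. Thus $d_i$ lies in the image of every $g_i$, and every $g_i$ is a bijection.

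Each table $V_G\circ g$ is therefore a rearrangement of $V_G$. Comparing sums of entries gives $V_G=\mathbb E\,V_G\circ g$. All these tables have the same Euclidean norm, so strict convexity gives $V_G\circ g=V_G$ for every $g$.

The second inequality in (2) now gives $V_H\circ h\le V_G$ for every $h$, and the first forces equality. Each $h$ is injective because $h'\circ h$ is. □

The resulting operator is shown in Table 1. By Lemma 1, applying it $t$ times to $G^0$ gives a game equivalent to $G^t$. By Theorem 2, the result does not depend on the order of deletions, up to isomorphism. No exact representation is smaller, even one that uses stochastic policies.

> **Input:** a game $G$.
> 1. Set $H\leftarrow BG$.
> 2. While deleting some strategy from $H$ gives a game $H'$ with $\operatorname{loss}(H,H')=0$, as computed by (1), set $H\leftarrow H'$.
>
> **Output:** $H$, the core of $BG$.

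*Table 1. The DP operator with optimal pruning.*

### 3.3. Value iteration

Let $\gamma<1$. For any game $G$, define the residuals
$$r^+=\operatorname{loss}(BG,G),\qquad r^-=\operatorname{loss}(G,BG).$$
A solution $\omega$ of (1) for $r^-$ defines a *lookahead controller* with node sets $D_i$. At each stage, a shared random device draws a fresh $h\sim\omega$. Agent $i$ in node $d_i$ reads $h_i(d_i)=(a_i,f_i)$, plays $a_i$, observes $o_i$, and moves to $f_i(o_i)$. The controller is computed from the model and the table $V_G$ alone.

Call a controller *uniformly optimal* if it attains $W^\infty(\pi)$ for every $\pi$, with start nodes chosen as functions of the types.

**Theorem 3.** *Let $\gamma<1$ and let $G$ be any game.*

1. *$W_G-\frac{r^-}{1-\gamma}\le W^\infty\le W_G+\frac{r^+}{1-\gamma}$.*
2. *At every $\pi$, the lookahead controller, started from a profile optimal in $G$, is within $\frac{r^++r^-}{1-\gamma}$ of $W^\infty(\pi)$.*
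3. *Each application of Table 1 multiplies $r^++r^-$ by at most $\gamma$.*
4. *$W_G=W^\infty$ if and only if $r^+=r^-=0$. In that case, the strategies of the core of $G$ are the nodes of a deterministic, uniformly optimal controller.*

*Proof.* By Lemma 1, the losses in both directions between $B^tG$ and $G^t$ are $O(\gamma^t)$. So $W_{B^tG}\to W^\infty$. Also $\operatorname{loss}(B^tG,G)\le\sum_{j<t}\gamma^jr^+$, and likewise in the other direction with $r^-$. This proves part 1.

Let $U(s,d)$ be the value of the controller. Subtract its evaluation equation from $V_G\le r^-+\mathbb E_h\,V_{BG}\circ h$ to get
$$\max(V_G-U)\le r^-+\gamma\max(V_G-U).$$
So $U\ge V_G-r^-/(1-\gamma)$, and part 2 follows from part 1. Part 3 follows from Lemma 1.

If both residuals vanish, part 1 gives $W_G=W^\infty$. Conversely, if $W_G=W^\infty$, apply Lemma 1 to $G$ and $G^t$ and let $t\to\infty$. This gives $W_{BG}=W^\infty$, so both residuals vanish. The core $C$ of $G$ is then equivalent to $BC$. Theorem 2 gives a single payoff-preserving translation from $C$ to $BC$, and its lookahead controller is deterministic. □

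## 4. The limits of pruning

In a POMDP with rewards in $[0,1]$, rounding the vectors to a grid represents $W^t$ within $\varepsilon$ using at most $(1+t/\varepsilon)^{|S|}$ vectors. With discounting, $1/(1-\gamma)$ can replace $t$. We now show that nothing like this holds for two agents.

### 4.1. An observation process

Consider the following affine bijections of $\mathbb Z^2$:
$$(j',j'')\mapsto(j'+2j'',\,j''),\quad(j'+2j''+1,\,j''),\quad(j',\,j''+2j'),\quad(j',\,j''+2j'+1).$$
With their inverses, they define an 8-regular graph on $\mathbb Z_N^2$ whose second eigenvalue is at most $5\sqrt2$, for every $N$ ([11]; see [13, Section 8]).

Add eight copies of the identity to obtain a list $\Psi_0$ of 16 maps. Its averaging matrix is symmetric, and its eigenvalues orthogonal to the constants lie in $[0,0.95]$. The list $\Psi$ of all products of $r$ members of $\Psi_0$ has the bound $\lambda=0.95^r$, which can be made arbitrarily small.

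Put $J=\mathbb Z_N^2$ and $M=|J|$. For nonnegative $p,p'$ on $J$, with supports in $K$ and $K'$,
$$\mathbb E_{\psi\in\Psi}\sum_j\min\{p(j),p'(\psi j)\}\le\Bigl(\lambda+(1-\lambda)\frac{\sqrt{|K||K'|}}M\Bigr)\sqrt{\|p\|_1\|p'\|_1}.\tag{3}$$
To see this, bound the minimum by the geometric mean. Write the averaging matrix as $\lambda C+(1-\lambda)\Pi$, where $\|C\|\le1$ and $\Pi$ projects onto the constants. Then apply Cauchy–Schwarz to $\sqrt p$ and $\sqrt{p'}$.

One finite-state process implements these maps for infinitely many $N$ at once.

**Lemma 2.** *For every such $\Psi$ and every $k\ge2$, there is a finite-state process that sends each of two agents one base-$k$ digit per step. It has an initial state for each $\psi\in\Psi$, from which the following hold.*

1. *Each agent's digits are independent and uniform, whatever $\psi$ is.*
2. *For every even $\ell$, the first $\ell$ digits of the two agents encode elements $j$ and $\psi j$ of $J=\mathbb Z_{k^{\ell/2}}^2$.*

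*Proof.* Write $\psi j=Lj+b$. Keep a carry $w\in\mathbb Z^2$, initially $b$. In each round, draw a uniform digit pair $\xi$ and write $L\xi+w=\xi'+kw'$, where $\xi'$ is a digit pair. Over two steps, send $\xi$ to agent 1 and $\xi'$ to agent 2. Then replace $w$ by $w'$.

The carry stays bounded, because each round adds a bounded vector and divides by $k$. The process computes $Lj+b$ from the least significant digits upward, which gives part 2. Since $L$ is invertible modulo $k$, the pair $\xi'$ is uniform given the past. This gives part 1. □

### 4.2. Approximate pruning versus truncation

We need some analysis on $\mathbb Z_q^J$ with the uniform measure. Write $f=\sum_{U\subseteq J}f_U$ for the orthogonal (Efron–Stein) decomposition. A *$\rho$-noisy copy* of a vector keeps each coordinate with probability $\rho$ and otherwise redraws it. Averaging $f$ over noisy copies gives $T_\rho f=\sum_U\rho^{|U|}f_U$. Define the noisy influence
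$$\operatorname{Inf}_j(f)=\sum_{U\ni j}\rho^{|U|}\|f_U\|_2^2.$$
It is convex in $f$ and at most $\|f\|_2^2$. Since $m\rho^m\le1/(1-\rho)$, we also have $\sum_j\operatorname{Inf}_j(f)\le\|f\|_2^2/(1-\rho)$.

We use the following theorem of Mossel, O'Donnell and Oleszkiewicz [17], in the form stated in [15].

> For all $q\ge2$, $\rho\in(0,1)$ and $\varepsilon'>0$, there is $\tau>0$, independent of $J$, with the following property. If $f:\mathbb Z_q^J\to[0,1]$ has mean $\mu$ and $\sum_{U\ni j}\|f_U\|_2^2\le\tau$ for all $j$, then $\langle f,T_\rho f\rangle\le\Lambda_\rho(\mu)+\varepsilon'$.

Here $\Lambda_\rho(\mu)$ is the probability that two $\rho$-correlated standard Gaussians both fall in a given half-line of measure $\mu$. Gaussian hypercontractivity gives $\Lambda_\rho(\mu)\le\mu^{2/(1+\rho)}$. Taking $f=T_{\sqrt\rho}\,g$, we obtain $\tau=\tau(q,\rho)>0$ such that, for $g$ with values in $[0,1]$,
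$$\mathbb Eg=1/q\ \text{ and }\ \max_j\operatorname{Inf}_j(g)\le\tau\quad\Longrightarrow\quad\|T_\rho g\|_2^2\le2q^{-2/(1+\rho)}.\tag{4}$$

The next lemma says that all functions of a short summary of $x$ share one small set of influential coordinates.

**Lemma 3.** *Let $Z$ be a function on $\mathbb Z_q^J$ with at most $N$ values. There are numbers $w(j)\ge0$ with $\sum_jw(j)\le2\ln N/(1-\rho)$ such that every $F:\mathbb Z_q^J\to\mathbb Z_q$ that is a function of $Z$ satisfies*
$$\sum_b\operatorname{Inf}_j(\mathbf 1\{F=b\})\le w(j)\quad\text{for all }j.$$

*Proof.* Let $x$ be uniform. Let $Y$ contain each element of $J\setminus\{j\}$ independently with probability $p$, and put $\phi_j(p)=\mathbb E_Y\,I(Z;x_j\mid x_Y)$, where $I$ is mutual information in nats.

The coordinates are independent, so $I(Z;x_j\mid x_Y)=I(Z,x_Y;x_j)$. Hence $\phi_j$ is nondecreasing. Order the coordinates by independent uniform ranks in $[0,1]$ and apply the chain rule:
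$$(1-\rho)\sum_j\phi_j(\rho)\le\sum_j\int_0^1\phi_j(p)\,dp=I(Z;x)\le\ln N.$$

Set $w(j)=2\phi_j(\rho)$. With $p=\rho$, every $f$ satisfies
$$\mathbb E_Y\bigl\|\mathbb E[f\mid x_{Y\cup\{j\}}]-\mathbb E[f\mid x_Y]\bigr\|_2^2=\sum_{U\ni j}\rho^{|U|-1}\|f_U\|_2^2\ge\operatorname{Inf}_j(f).$$
Sum this over $f=\mathbf 1\{F=b\}$. By Pinsker's inequality, the sum of the left sides is at most $2\,\mathbb E_Y\,I(F;x_j\mid x_Y)$. By data processing, this is at most $w(j)$. □

**The model.** Fix $k\ge2$ and $\alpha\in(0,1/2)$, and put $\rho=1-\alpha$. Choose constants in the following order.

- Choose $q$ with $\bigl(2q^{1-2/(1+\rho)}\bigr)^{1/2}\le\alpha/2$.
- Take $\tau$ from (4).
- Choose $\Psi$, with its bound $\lambda$, and $c>0$ so that

$$\frac2{\tau\sqrt\alpha}\Bigl(\lambda+\sqrt{\frac{4c}{\alpha\tau}}\Bigr)\le\frac\alpha2.\tag{5}$$

A state consists of a state of the process in Lemma 2 and an offset $e\in\mathbb Z_q$ that never changes. The observations are the digits. Both agents have action set $\mathbb Z_q$. The reward is 1 if $a_2=a_1+e$ and 0 otherwise.

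**The information structures.** For even $\ell$, let $J=\mathbb Z_{k^{\ell/2}}^2$, so $M=k^\ell$. Draw $\psi\in\Psi$, $e\in\mathbb Z_q$ and $z\in\mathbb Z_q^J$ independently and uniformly. The state is the initial state for $\psi$, with offset $e$. Agent 1's type is the vector $x$ with $x_j=z_{\psi j}-e$. Agent 2's type is a $\rho$-noisy copy $y$ of $z$. Call this structure $\pi_\ell$.

**Lemma 4.** *At $\pi_\ell$, some profile of policy trees earns at least $1-\alpha$ at every stage from $\ell$ on. Every profile that assigns at most $\exp(ck^\ell)$ distinct trees to the types of agent 1 earns at most $\alpha$ at every stage.*

*Proof.* From stage $\ell$ on, the agents know $j$ and $\psi j$ respectively. Playing $x_j$ and $y_{\psi j}$ succeeds with probability at least $\rho$.

For the second claim, fix a stage. Let $u$ and $v$ be the agents' observation histories, and let $F_u(x)$ and $F'_v(y)$ be their actions. The triple $(\psi,u,v)$ is independent of $(e,z,y)$. By Lemma 2, each of $u$ and $v$ is separately independent of $\psi$.

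For $b\in\mathbb Z_q$, define
$$g_{v,b}(z)=\Pr[F_u(x)+e=b\mid v,z].$$
For fixed $\psi,u,e$, the vector $x$ is uniform. Averaging over $e$ therefore gives $\mathbb Eg_{v,b}=1/q$. The probability of success given $v$ is
$$\sum_b\bigl\langle\mathbf 1\{F'_v=b\},T_\rho g_{v,b}\bigr\rangle\le\Bigl(\sum_b\|T_\rho g_{v,b}\|_2^2\Bigr)^{1/2}.$$
Call $v$ *exceptional* if $\operatorname{Inf}_{j(v)}(g_{v,b})>\tau$ for some $b$ and some coordinate $j(v)$, which we fix. For other $v$, the success probability is at most $\alpha/2$, by (4) and the choice of $q$. It remains to show that $v$ is exceptional with probability at most $\alpha/2$.

Put $m_u(j)=\sum_b\operatorname{Inf}_j(\mathbf 1\{F_u=b\})$. Then $m_u(j)\le1$ and $\sum_jm_u(j)\le1/\alpha$.

Every $F_u$ is a function of the tree assigned to $x$. Apply Lemma 3 with $Z$ equal to that tree, and let $K=\{j:w(j)>\tau/2\}$. Then $|K|\le4cM/(\alpha\tau)$, and $m_u(j)\le\tau/2$ for all $u$ and all $j\notin K$.

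Influences are convex, are unchanged by adding a constant to the coordinates, and are permuted along with the coordinates. So for exceptional $v$,
$$\tau<\mathbb E\bigl[m_u(\psi^{-1}j(v))\mid v\bigr].$$
Coordinates outside $K$ contribute at most $\tau/2$ to this expectation. Averaging over $v$ gives
$$\frac\tau2\Pr[v\text{ exceptional}]\le\mathbb E_\psi\sum_{j\in K}\mathbb E\bigl[m_u(j)\,\mathbf 1\{v\text{ exceptional},\ j(v)=\psi j\}\bigm|\psi\bigr].$$

Let $p(j)=\mathbb E\,m_u(j)$ for $j\in K$, and $p(j)=0$ elsewhere. Let $p'(j)=\Pr[v\text{ exceptional},\ j(v)=j]$. Neither changes when we condition on $\psi$. Each inner expectation is therefore at most $\min\{p(j),p'(\psi j)\}$.

Since $\|p\|_1\le1/\alpha$ and $\|p'\|_1\le1$, inequality (3) bounds the right side by $(\lambda+\sqrt{|K|/M})/\sqrt\alpha$. Now (5) completes the proof. □

For a game $H$ and a horizon $t\le\infty$, define
$$\operatorname{err}_t(H)=\sup_\pi(W^t-W_H)+\sup_\pi(W_H-W^t).$$
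This is at most twice the uniform error of $H$. If $H$ is obtained by pruning, it is at most the worst loss caused by the pruning.

In any DEC-POMDP with rewards in $[0,1]$ and $k$ observations per agent, the truncation $G^\ell$ has at most $|A_i|^{k^\ell}$ strategies for agent $i$. Its error is at most $\sum_{\ell\le r<t}\gamma^r$. Our main theorem nearly matches this.

**Theorem 4.** *For every $k\ge2$ and $\alpha\in(0,1/2)$, there are a constant $c>0$ and a two-agent DEC-POMDP, with $k$ observations per agent and rewards in $\{0,1\}$, such that the following holds. For every discount $\gamma$, every horizon $t$ (finite if $\gamma=1$) and every even $\ell<t$, any game $H$ with at most $\exp(ck^\ell)$ strategies for agent 1 has*
$$\operatorname{err}_t(H)\ \ge\ (1-2\alpha)\sum_{\ell\le r<t}\gamma^r.$$

*Proof.* Use the model above, and first let $t$ be finite. Take an optimal profile of $G^t$ at $\pi_\ell$. Translate it into $H$ and back into $G^t$ by the random translations of Theorem 1. Some realization $\sigma$ earns at least $W^t(\pi_\ell)-\operatorname{err}_t(H)$.

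Because $\sigma$ factors through $H$, it uses at most $\exp(ck^\ell)$ trees for agent 1. By Lemma 4, it earns at most $\alpha$ at every stage.

Replace its actions from stage $\ell$ on by those of the first profile in Lemma 4. Actions do not affect the dynamics, so the value rises by at least $(1-2\alpha)\sum_{\ell\le r<t}\gamma^r$. The new value is at most $W^t(\pi_\ell)$, which proves the bound. The case $t=\infty$ follows by uniform convergence. □

**Corollary 1.** *In the model of Theorem 4 with $\alpha=1/4$, the least size of a game whose value function is uniformly within $\varepsilon$ of $W^t$ is:*

1. *$\exp(\Theta(k^t))$ as $t\to\infty$, for $\gamma=1$ and any fixed $\varepsilon>0$;*
2. *$\exp\bigl(\Theta(\varepsilon^{-\log k/\log(1/\gamma)})\bigr)$ as $\varepsilon\to0$, for $t=\infty$ and any fixed $\gamma<1$.*

*Proof.* Truncation gives the upper bounds. For the lower bounds, apply Theorem 4 with the largest even $\ell$ such that $\sum_{\ell\le r<t}\gamma^r>4\varepsilon$. □

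In the first case, the best approximate representation has size at least a fixed positive power of the number of all policy trees.

### 4.3. Information structures with few types

The structure $\pi_\ell$ has doubly exponentially many types, whereas $O(\ell)$ earlier stages produce only $2^{O(\ell)}$ histories. One might hope to prune more by using this bound on the number of types. We show that the sets of trees must still be doubly exponential.

We use probabilistically checkable proofs of proximity [3, 10] in the following form.

> For every $\delta>0$ there is $\beta>0$ such that any circuit can be converted into a polynomial-size 3-CNF formula, over its inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an assignment violates less than a $\beta$ fraction of the clauses, its input part is within relative Hamming distance $\delta$ of an accepted input.

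**Theorem 5.** *For every $k\ge2$, there are a constant $\varepsilon_0>0$ and an undiscounted two-agent DEC-POMDP, with $k$ observations per agent and rewards in $\{0,1\}$, such that the following holds for all large even $\ell$. For every set $Q$ of at most $2^{k^\ell/2}$ trees of depth $\ell+1$, restricting agent 1 to $Q$ loses at least $\varepsilon_0$ at some information structure with $k^{O(\ell)}$ types.*

*Proof.* Agent 1's action is a bit, and agent 2's is a triple of bits. A state consists of a state of the process in Lemma 2 for $\Psi_0$ and a predicate on action pairs. The predicate never changes, and its value is the reward. Write $\Psi_0=(\psi_1,\dots,\psi_{16})$, with $\psi_1$ the identity. Identify histories of length $\ell$ with $J$, where $M=|J|=k^\ell$.

*A table that $Q$ cannot reproduce.* Choose vectors $X_j\in\{0,1\}^M$, for $j\in J$, with two properties.

- (a) Any two of them differ in more than $M/10$ places.
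- (b) There are no trees $d_1,\dots,d_M\in Q$ such that, for at least $3M/4$ indices $j$, the vector $X_j$ is within distance $M/100$ of $(d_1(u_j),\dots,d_M(u_j))$ for some $u_j\in J$.

A uniform choice satisfies (a) with probability $1-o(1)$. A Hamming ball of radius $M/100$ has at most $2^{0.09M}$ points. So the number of choices violating (b) is at most
$$|Q|^M(M+1)^M\,2^{M^2/4}\,2^{0.09M^2}=o(2^{M^2}).$$
Suitable vectors therefore exist.

Call $(X_{\psi_1j},\dots,X_{\psi_{16}j})$ the *block* of $j$. A circuit of size polynomial in $M$ recognizes the blocks. Convert it into a formula with $\delta=1/1600$. Denote the input variables by $z_{a,r}$, for $a\le16$ and $r\le M$.

*The information structure.* Run each of two tests with probability $1/2$.

- In the *clause test*, $\psi$ is the identity. Agent 2's type is a uniform clause, and agent 1's type is the variable in a uniform position of it. The predicate requires the triple to satisfy the clause and to agree with agent 1 in that position.
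- In the *shift test*, $a$ and $r$ are uniform and $\psi=\psi_a$. Agent 1's type is $z_{a,r}$, and agent 2's type is $r$. The predicate requires agent 2's first bit to equal agent 1's bit.

The number of types is polynomial in $M$. Unrestricted agents earn 1 at stage $\ell$. After history $j$, they answer from a fixed satisfying extension of the block of $j$, and type $r$ answers the $r$th bit of $X_j$.

*Restricted agents fail.* Suppose a profile using $Q$ fails at stage $\ell$ with probability at most $\varepsilon_0$. Agent 1's answers after history $u$ form an assignment. Let $F_a(u)\in\{0,1\}^M$ be its values on the variables $z_{a,\cdot}$.

A violated clause is detected with probability at least $1/3$, so the expected fraction of violated clauses is at most $6\varepsilon_0$. Hence all but a $6\varepsilon_0/\beta$ fraction of histories $u$ have a *label* $i(u)$ whose block is within distance $M/100$ of $(F_a(u))_a$.

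Let $F'(v)$ list the first bits played by types $1,\dots,M$ of agent 2 after history $v$. The shift test gives
$$\mathbb E_{a,u}\operatorname{dist}(F_a(u),F'(\psi_au))\le2\varepsilon_0M,\qquad\mathbb E_u\operatorname{dist}(F_1(u),F'(u))\le32\varepsilon_0M.$$
So $\operatorname{dist}(F_a(u),F_1(\psi_au))\le M/100$ except with probability $3400\varepsilon_0$. When this holds and both labels exist, $X_{\psi_ai(u)}$ and $X_{i(\psi_au)}$ are within distance $3M/100$. By (a), $i(\psi_au)=\psi_ai(u)$. For a small enough constant $\varepsilon_0$, this event has probability at least $0.99$.

Let $p(j)$ be the probability that $u$ has label $j$, and let $K$ be the support of $p$. By (3),
$$0.99\le\mathbb E_\psi\sum_j\min\{p(j),p(\psi j)\}\le0.95+0.05\,|K|/M.$$
Thus $|K|\ge0.8M$. The trees assigned to $z_{1,1},\dots,z_{1,M}$ then contradict (b).

Every restricted profile can therefore be improved by $\varepsilon_0$ by changing its actions at stage $\ell$ alone. □

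### 4.4. Incremental pruning

For one agent, a backup can be computed in time polynomial in the input and the minimal vector sets for the individual actions [7, 14]. For two agents, it is hard even to verify that a backup adds nothing.

**Theorem 6.** *Fix a rational $\gamma\in(0,1)$. Deciding whether a given deterministic finite-state controller for a given two-agent DEC-POMDP is uniformly optimal is NEXP-complete. Hardness holds with 33 nodes per agent.*

*Proof.* Let $G$ be the game formed by the controller's nodes and their values, which are found by solving a linear system. Each node is also a strategy of $BG$ with the same payoffs, so $r^-\le0$. By Theorem 3, uniform optimality is equivalent to $\operatorname{loss}(BG,G)\le0$. This is an NP question about a table of exponential size, so it is in NEXP.

For hardness, we reduce from 3-colorability of a graph on $\{0,1\}^m$ given by an adjacency circuit, which is NEXP-complete [18]. Form a 3-CNF formula $\varphi(v,v',w)$ that is satisfiable in $w$ exactly when $vv'$ is an edge.

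*The model.* The observations, called *questions*, are the variables and clauses of $\varphi$. The actions are the three colors and the eight triples of bits. A triple answers a variable question by its first bit. There are two initial states, each with a list of checks.

- State *same* has a check for each $j\le m$. It asks both agents for $v_j$ and requires agreement.
- State *edge* has a check for each clause and position. It asks agent 2 for the clause and agent 1 for the variable in that position. The triple must satisfy the clause and agree with agent 1. This state also has, for each $j\le m$, a check that agent 1's answer to $v'_j$ equals agent 2's answer to $v_j$.

An initial state $s$ gives reward zero and ignores the actions. With probability $1/2$, it moves to a state $(s,\text{free})$ and asks independent uniform questions. Otherwise it picks a uniform check of $s$, moves to a state recording that check, and asks its questions. These second-stage states then move to an absorbing state with reward zero.

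Let $C$ be the reciprocal of the smallest positive transition probability. The second-stage reward is:

- $-C$ if one agent plays a color and the other a triple;
- $-C$ if both play triples and the recorded check fails;
- $-2$ for unequal colors in $(\text{same},\text{free})$ or equal colors in $(\text{edge},\text{free})$;
- zero otherwise.

The controller has a node $(a,b)$ for every action $a$ and color $b$. This node plays $a$ and moves to $(b,b)$.

The payoffs of a strategy in $BG$ depend only on its first action $a$ and its *plan* $f$, which maps questions to second actions. At an initial state $s$, the payoff is $\gamma U(s,f_1,f_2)$, where $U\le0$ is the expected second-stage reward. At other states, it depends only on the first actions. For constant color plans, $U\in\{0,-1\}$.

*A coloring gives optimality.* A plan that uses only triples names a vertex $v(f)$ by its answers to $v_1,\dots,v_m$. Given a proper coloring $\chi$, draw independent uniform questions $o_1,o_2$. Translate agent $i$'s strategy $(a,f)$ to the node $(a,b)$, where:

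- $b=\chi(v(f))$ if $f$ uses only triples;
- $b=f(o_i)$ if $f$ uses only colors;
- $b$ is arbitrary otherwise.

For two color plans, this preserves $U$ in expectation. Two triple plans that pass all checks of *same* name equal vertices, and two that pass all checks of *edge* name adjacent vertices. In both cases their images have $U=0$. Every other pair incurs $-C$ with positive probability, so it has $U\le-1$. Hence $\operatorname{loss}(BG,G)\le0$.

*Optimality gives a coloring.* Suppose $\operatorname{loss}(BG,G)\le0$. Fix a translation in the support of a solution of (1), and fix the first actions. Since $U\le0$, this translation sends every pair with $U=0$ to a pair with $U=0$.

By state *same*, all triple plans of either agent that name a vertex $v$ receive one color $\chi(v)$. For every edge, some pair of triple plans names its endpoints and passes all checks of *edge*. So $\chi$ is proper. □

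**Corollary 2.** *No algorithm, given a two-agent DEC-POMDP and a game $G$, outputs a game equivalent to $BG$ in time polynomial in the input length and the size of the core of $BG$. This remains true if the time may also depend polynomially on the core sizes of the subgames of $BG$ with a fixed first joint action.*

*Proof.* On colorable instances above, all these cores have size at most 33, since the translation preserves first actions. Run the supposed algorithm for the corresponding polynomial time, and reject if it has not stopped. Otherwise it returns a game $H$ of polynomial size, and we test $\operatorname{loss}(H,G)\le0$ in NP. This gives $\mathrm{NEXP}=\mathrm{NP}$, contrary to the nondeterministic time hierarchy theorem. □

## 5. Example

The lower bounds concern the worst case. On particular problems, optimal pruning can improve greatly on dominance.

Take one state and two agents who observe the same fair coin after each stage. Each has two actions, and the reward is 1 when their actions match. Every policy tree is the unique best response to the same tree played by the other agent, so dominance removes nothing. The core has one tree per agent, because always playing the first action earns the maximum at every information structure.

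| Horizon | Dominance pruning | Optimal pruning |
|---|---|---|
| 1 | 2 | 1 |
| 2 | 8 | 1 |
| 3 | 128 | 1 |
| $t$ | $2^{2^t-1}$ | 1 |

*Table 2. Trees kept per agent in the matching problem.*

Dominance replaces one agent's strategy at a time, so it keeps every convention the agents might share. A translation changes both agents' strategies together.

## 6. Future work

### 6.1. Restricted models

The model in Theorem 4 uses closely correlated observations and a state component that never changes. It would be useful to find conditions on noise or independence under which approximate value functions have polynomial size. Since program (1) is expensive, tractable families of translations that go beyond dominance are also worth studying.

### 6.2. Using the initial distribution

Our bounds leave room for methods that examine which information structures the model can actually reach. A version of Theorem 1 restricted to a tractable family containing the reachable structures could combine this advantage with a Bellman residual.

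Our results also leave open the general-sum question in [12] of an operator that removes only strictly dominated strategies.

## 7. Conclusion

For DEC-POMDPs, the dynamic programming approach of Hansen, Bernstein and Zilberstein has an optimal form. Each finite-horizon value function has a unique smallest representation as a game with hidden state, and discounted problems admit value iteration with a residual and a lookahead rule.

The efficiency guarantees of the single-agent theory do not carry over. Exact backups cannot be polynomial in their minimal output. For a fixed two-agent model, any such game that is accurate at all information structures is at best polynomially smaller than the one obtained by enumerating all trees up to a cutoff.
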